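\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\cC}{\mathcal{C}}

\begin{document}
\title{A Short Proof of the Open-Loop Equilibrium Theorem for Dynamic Influence Maximization Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit a game in which budget-constrained players advertise to a social network at finitely many campaigns, with DeGroot averaging in between. Etesami proved that open-loop equilibria exist and are approached by averaged no-regret play, provided that the stage utilities are twice differentiable, increasing and convex in the opinions, and that a positively weighted sum of the payoffs is concave. We give a short, self-contained proof in which i) a one-step induction shows that the opinions about a player are log-convex in its rivals' investments, and ii) existence and convergence follow from a nearest-point argument and Jensen's inequality. No derivative or fixed-point theorem is used, and continuity can replace twice differentiability. In general, convergence is to the set of equilibria. With at least two players, strictly increasing utilities, and positive initial opinions, this set is a single point.
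\end{abstract}

\section{Introduction}
A firm or a candidate who advertises on a social network reaches more people than it pays for, because individuals pass their opinions on. When rivals advertise repeatedly, each campaign also dilutes the earlier ones. The payoffs then depend nonlinearly on the whole history of spending, and it is not evident that stable spending plans exist or can be learned.

Much of the literature treats a single round of spending, as in the seed selection problem \cite{kempe}. For divisible budgets, \cite{varma18} proves existence and uniqueness of equilibrium in a duopoly. The multiplayer game in \cite{christia} is analyzed through the socially concave games of \cite{evendar}, and its equilibrium is unique under weak assumptions.

Among dynamic models, \cite{varma19} introduces a two-player game with repeated campaigns. In \cite{bastopcu}, the opinions are drawn afresh at each campaign, so the offline game reduces to a static one, which has a unique equilibrium.

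The closest work is that of Etesami \cite{etesami}, where opinions persist between campaigns. We reprove its main result, \cite[Theorem~2]{etesami}. The original proof, the only one we know, writes the state as a sum of matrix products and expands each product over sequences of individuals. Three lemmas then show that a payoff is convex in the rivals' strategies. The conclusions are imported from \cite{evendar}, with existence resting on Rosen's theorem \cite{rosen} and hence on Kakutani's fixed-point theorem.

We remove both the expansion and the fixed-point theorem. Logarithms already appear in \cite[Lemma~1]{etesami}, where they handle one term of the expansion. Our observation is that log-convexity is preserved by the dynamics themselves, so nothing needs to be expanded. The tools are classical. Closure of log-convex functions under sums and products was applied to nonnegative matrices by Kingman \cite{kingman}. Our function $\Psi$ is that of Nikaid\^o and Isoda \cite{nikaido}; its convex-concave case is studied in \cite{flam}, and \cite{ghosh} uses the associated gap in socially concave games. The nearest-point step is a form of the separation argument for convex inequalities \cite{fan}, and the Jensen step condenses the argument of \cite[Theorem~3.1]{evendar}. Both steps are carried out in full below.

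Section~\ref{sec:model} describes the game. Section~\ref{sec:main} proves the theorem and discusses the meaning of convergence, and Section~\ref{sec:end} concludes. Appendix~I contains the induction and a supplementary uniqueness proof.

\section{Influence Maximization Game}\label{sec:model}
We recall the model of \cite{etesami}. There are $n$ individuals, $m$ players, and $K$ campaigns, held at $t_1<\dots<t_K$ within a horizon $[t_0,t_{K+1}]$. Write $[n]=\{1,\dots,n\}$. At campaign $k$, player $j$ spends $b_{ij}(k)$ on individual $i$. Given a budget $\beta_j\ge0$, its strategy $\bb_j=(\bb_j(1),\dots,\bb_j(K))$ lies in
\[
\cC_j=\Big\{\bb_j\in\mathbb{R}_+^{nK}:\ \sum_{i,k}b_{ij}(k)\le\beta_j\Big\}.
\]
The set $\cC=\prod_j\cC_j$ of profiles $\bb=(\bb_j,\bb_{-j})$ is nonempty, compact, and convex.

The opinions start at $\bx_0\in[0,1]^{n\times m}$ and follow $\dot{\bx}=-L\bx$ between campaigns. The network Laplacian $L$ has nonpositive off-diagonal entries and satisfies $L\one=0$. A campaign adds $b_{ij}(k)$ to the opinion of individual $i$ about player $j$ and divides the result by $1+\sum_\ell b_{i\ell}(k)$. Let $x_{ij}(k)$ be this opinion just before campaign $k$, and let $x_{ij}(K+1)$ be its terminal value. With $A(k)=e^{-L(t_{k+1}-t_k)}$, we have $\bx(1)=A(0)\bx_0$ and, for $k\in[K]$,
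\begin{equation}\label{eq:rec}
x_{ij}(k+1)=\sum_{h=1}^n A_{ih}(k)\,
\frac{x_{hj}(k)+b_{hj}(k)}{1+\sum_{\ell=1}^m b_{h\ell}(k)}.
\end{equation}
Each $A(k)$ is stochastic with a positive diagonal. Indeed, $e^{-Lt}\one=\one$, and $\gamma I-L$ is entrywise nonnegative for $\gamma=\max_iL_{ii}$, so that $e^{-Lt}=e^{-\gamma t}e^{(\gamma I-L)t}\ge e^{-\gamma t}I$ entrywise for $t\ge0$. Thus the opinions stay in $[0,1]$, and by \eqref{eq:rec} they are continuous in $\bb$.

Given stage utilities $u_j(\cdot,\cdot,k):[0,1]^n\times\mathbb{R}_+^n\to\mathbb{R}$, player $j$ receives
\begin{equation}\label{eq:payoff}
U_j(\bb)=\frac1{K+1}\sum_{k=1}^{K+1}u_j(\bx_j(k),\bb_j(k),k),
\end{equation}
where $\bx_j(k)=(x_{ij}(k))_{i\in[n]}$ and $\bb_j(K+1)=0$.

\begin{definition}
A profile $\bb\in\cC$ is an \emph{$\epsilon$-equilibrium} if $U_j(\by_j,\bb_{-j})\le U_j(\bb)+\epsilon$ for all $j$ and $\by_j\in\cC_j$. For $\epsilon=0$, it is a (pure-strategy) \emph{open-loop equilibrium}.
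\end{definition}

\section{Multiplayer Equilibria and No-Regret Dynamics}\label{sec:main}
Suppose that the whole game is played repeatedly, with profile $\bb^\tau\in\cC$ in round $\tau$, and put $\bar{\bb}^T=\frac1T\sum_{\tau=1}^T\bb^\tau$.

\begin{definition}
The \emph{regret} of player $j$ is
\[
\mathcal{R}_j(T)=\max_{\by_j\in\cC_j}\sum_{\tau=1}^T
\big(U_j(\by_j,\bb^\tau_{-j})-U_j(\bb^\tau)\big).
\]
A \emph{no-regret algorithm} guarantees $\mathcal{R}_j(T)\le o(T)$, however the others play.
\end{definition}

\begin{theorem}\label{thm:main}
Suppose that every $u_j(\cdot,\cdot,k)$ is continuous, and is convex and coordinatewise nondecreasing in its first argument. Suppose also that $W=\sum_j\lambda_jU_j$ is concave on $\cC$ for some $\lambda_1,\dots,\lambda_m>0$. Then:
\begin{enumerate}
\item[i)] An open-loop equilibrium exists.
\item[ii)] For any sequence of play, $\bar{\bb}^T$ is an $\epsilon_T$-equilibrium, where
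\[
\epsilon_T=\frac{\sum_j\lambda_j\mathcal{R}_j(T)}{T\min_j\lambda_j}.
\]
If all players use no-regret algorithms, the distance from $\bar{\bb}^T$ to the set of open-loop equilibria tends to zero.
\end{enumerate}
\end{theorem}

\begin{proof}
On $\cC\times\cC$, consider the continuous function
\[
\Psi(\bb,\by)=\sum_{j=1}^m\lambda_jU_j(\by_j,\bb_{-j})-W(\bb),
\]
which vanishes when $\by=\bb$. By Lemma~\ref{lem:convex} in Appendix~I, each $U_j$ is convex in $\bb_{-j}$. Hence $\Psi$ is convex in $\bb$. It is also concave in $\by$, because $\lambda_jU_j=W-\sum_{\ell\ne j}\lambda_\ell U_\ell$ is concave in $\bb_j$. For a unilateral deviation $\by=(\by_j,\bb_{-j})$,
\begin{equation}\label{eq:dev}
\Psi(\bb,\by)=\lambda_j\big(U_j(\by_j,\bb_{-j})-U_j(\bb)\big).
\end{equation}

i) If there is no equilibrium, then by \eqref{eq:dev} the relatively open sets $\{\bb:\Psi(\bb,\by)>0\}$, $\by\in\cC$, cover $\cC$. Let $\by^1,\dots,\by^N$ give a finite subcover. The set
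\[
S=\big\{(\Psi(\bb,\by^r))_{r\in[N]}:\bb\in\cC\big\}+\mathbb{R}_+^N
\]
then misses the origin. It is closed because $\cC$ is compact, and convex because $\Psi$ is convex in $\bb$. Its point $p$ nearest the origin satisfies $p'v\ge\|p\|^2>0$ for all $v\in S$. Moreover $p\ge0$, since raising a negative coordinate to zero would give a nearer point of $S$. Put $q=p/(\one'p)$ and $\bz=\sum_rq_r\by^r\in\cC$. Concavity in $\by$ gives the contradiction
\[
0<\sum_{r=1}^Nq_r\Psi(\bz,\by^r)\le\Psi(\bz,\bz)=0.
\]

ii) For every $\by\in\cC$, convexity in $\bb$ gives
\[
\Psi(\bar{\bb}^T,\by)\le\frac1T\sum_{\tau=1}^T\Psi(\bb^\tau,\by)
\le\frac1T\sum_{j=1}^m\lambda_j\mathcal{R}_j(T).
\]
Taking $\by=\bar{\bb}^T$ shows that $\epsilon_T\ge0$, and \eqref{eq:dev} then shows that $\bar{\bb}^T$ is an $\epsilon_T$-equilibrium. Under no-regret play $\epsilon_T\to0$, so by continuity every limit point of $(\bar{\bb}^T)$ is an equilibrium. Compactness of $\cC$ yields the last claim.
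\end{proof}

\begin{remark}
The hypotheses of \cite[Theorem~2]{etesami} imply ours. If each regret is at most $\mathcal{R}(T)$, then $\epsilon_T=O(m\mathcal{R}(T)/T)$, with constant $\max_j\lambda_j/\min_j\lambda_j$. This is the rate obtained there.
\end{remark}

The statement in \cite{etesami} speaks of convergence to one equilibrium. What its proof supplies, through \cite[Theorem~3.1]{evendar}, is the guarantee on averages in part ii). The example below shows that the averages need not have a limit under those hypotheses alone. They do have one under the following additional conditions, as we prove in Appendix~I.

\begin{proposition}\label{prop:unique}
In the setting of Theorem~\ref{thm:main}, suppose that $m\ge2$, that all entries of $\bx_0$ are positive, and that the stage utilities are strictly increasing in each opinion. Then the open-loop equilibrium is unique, and $\bar{\bb}^T$ converges to it under no-regret play.
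\end{proposition}

\subsection{An Example}
Let $n=K=1$, $m=2$, $L=0$, $\beta_1=\beta_2=1$, and $\bx_0=(1,0)$. Take $u_1(x,b,k)=x$ and $u_2(x,b,k)=x-b$. With $s=b_2/(1+b_1+b_2)$,
\[
U_1=1-\frac s2\le1,\qquad U_2=\frac{s-b_2}{2}\le0.
\]
The sum $U_1+U_2$ is affine, so all hypotheses of \cite[Theorem~2]{etesami} hold. Both bounds are attained whenever $b_2=0$. Hence every $(b_1,0)$ is an equilibrium, and any sequence of such profiles has zero regret.

Let player 2 always choose $0$, and let player 1 alternate between $0$ and $1$ on blocks of lengths $1!,2!,3!,\dots$. Then both $(0,0)$ and $(1,0)$ are limit points of $(\bar{\bb}^T)$. No-regret algorithms can produce this play: each player follows its script until a scripted action fails to be a best response, and then switches permanently to online gradient ascent \cite{zinkevich}. The scripted phase adds at most a constant to the regret.

\section{Conclusions}\label{sec:end}
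The equilibrium theorem of \cite{etesami} follows from the log-convexity of the opinions and two elementary convexity arguments. The proof of Theorem~\ref{thm:main} uses the network only through the stochasticity of the matrices $A(k)$, so under the same payoff assumptions it also covers discrete-time averaging and networks that change on a fixed schedule. It does not address feedback strategies, under which the rivals' spending depends on the state.

\begin{thebibliography}{99}
\bibitem{kempe} D.~Kempe, J.~Kleinberg, and \'E.~Tardos, ``Maximizing the spread of influence through a social network,'' in \emph{Proc. ACM SIGKDD}, 2003, pp.~137--146.

\bibitem{varma18} V.~S. Varma, I.-C. Mor\u{a}rescu, S.~Lasaulce, and S.~Martin, ``Marketing resource allocation in duopolies over social networks,'' \emph{IEEE Control Syst. Lett.}, vol.~2, no.~4, pp.~593--598, 2018.

\bibitem{christia} F.~Christia \emph{et al.}, ``Scalable equilibrium computation in multi-agent influence games on networks,'' in \emph{Proc. AAAI}, 2021, pp.~5277--5285.

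\bibitem{evendar} E.~Even-Dar, Y.~Mansour, and U.~Nadav, ``On the convergence of regret minimization dynamics in concave games,'' in \emph{Proc. ACM STOC}, 2009, pp.~523--532.

\bibitem{varma19} V.~S. Varma, S.~Lasaulce, J.~Mounthanyvong, and I.-C. Mor\u{a}rescu, ``Allocating marketing resources over social networks: A long-term analysis,'' \emph{IEEE Control Syst. Lett.}, vol.~3, no.~4, pp.~1002--1007, 2019.

\bibitem{bastopcu} M.~Bastopcu, S.~R. Etesami, and T.~Ba\c{s}ar, ``Online and offline dynamic influence maximization games over social networks,'' arXiv:2309.14317, 2023.

\bibitem{etesami} S.~R. Etesami, ``Open-loop equilibrium strategies for dynamic influence maximization game over social networks,'' arXiv:2107.05138, 2021.

\bibitem{rosen} J.~B. Rosen, ``Existence and uniqueness of equilibrium points for concave $n$-person games,'' \emph{Econometrica}, vol.~33, pp.~520--534, 1965.

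\bibitem{kingman} J.~F.~C. Kingman, ``A convexity property of positive matrices,'' \emph{Quart. J. Math.}, vol.~12, pp.~283--284, 1961.

\bibitem{nikaido} H.~Nikaid\^o and K.~Isoda, ``Note on non-cooperative convex games,'' \emph{Pacific J. Math.}, vol.~5, pp.~807--815, 1955.

\bibitem{flam} S.~D. Fl{\aa}m and A.~Ruszczy\'nski, ``Noncooperative convex games: Computing equilibrium by partial regularization,'' IIASA Working Paper WP-94-042, 1994.

\bibitem{ghosh} A.~Ghosh, ``Continuous best-response dynamics in concave games,'' arXiv:2612.39751, 2026.

\bibitem{fan} K.~Fan, I.~Glicksberg, and A.~J. Hoffman, ``Systems of inequalities involving convex functions,'' \emph{Proc. Amer. Math. Soc.}, vol.~8, pp.~617--622, 1957.

\bibitem{zinkevich} M.~Zinkevich, ``Online convex programming and generalized infinitesimal gradient ascent,'' in \emph{Proc. ICML}, 2003, pp.~928--936.
\end{thebibliography}

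\section*{Appendix I}
We first prove the one lemma that Theorem~\ref{thm:main} needs. Call a function $f\ge0$ on a convex set \emph{log-convex} if
\[
f(\theta a+(1-\theta)c)\le f(a)^\theta f(c)^{1-\theta}
\]
for all $a,c$ and all $\theta\in(0,1)$. Zero values are allowed.

\begin{lemma}\label{lem:convex}
For fixed $\bb_j$, every $x_{ij}(k)$ is log-convex in $\bb_{-j}$. If each $u_j(\cdot,\cdot,k)$ is convex and nondecreasing in its first argument, then $U_j$ is convex in $\bb_{-j}$.
\end{lemma}

\begin{proof}
Nonnegative constants are log-convex, and so are reciprocals of positive affine functions, by the AM--GM inequality. Log-convexity is plainly preserved by products. It is preserved by sums because of H\"older's inequality,
\[
f_1^\theta f_2^{1-\theta}+g_1^\theta g_2^{1-\theta}
\le(f_1+g_1)^\theta(f_2+g_2)^{1-\theta}.
\]
The opinions $x_{ij}(1)$ are nonnegative constants, and \eqref{eq:rec} builds $x_{ij}(k+1)$ by sums and products from the $x_{hj}(k)$, nonnegative constants, and such reciprocals. The first claim follows by induction.

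By AM--GM again, log-convex functions are convex. Each term of \eqref{eq:payoff} is therefore a nondecreasing convex function of convex functions of $\bb_{-j}$, and so is convex.
\end{proof}

The remaining proof is not used in Theorem~\ref{thm:main}.

\begin{proof}[Proof of Proposition~\ref{prop:unique}]
Let $\bb\ne\bc$ be equilibria with midpoint $\bz$. Choose $i,k$ such that the numbers $d_\ell=b_{i\ell}(k)-c_{i\ell}(k)$ are not all zero. Some $j$ has $\sum_{\ell\ne j}d_\ell\ne0$. Otherwise every $d_j$ would equal $d=\sum_\ell d_\ell$, giving $d=md$ and hence $d=0$.

Fix player $j$ at $\bz_j$ and move its rivals along the segment from $\bb_{-j}$ to $\bc_{-j}$. All opinions are positive, because $\bx_0$ is. The term $h=i$ of \eqref{eq:rec} is thus a positive log-convex function divided by a nonconstant positive affine function. Its logarithm is strictly convex, and hence so is the term itself. The other terms are convex, so $x_{ij}(k+1)$ is strictly convex on the segment.

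Since all opinions about player $j$ are convex there, and its stage utilities are convex and strictly increasing in them, $U_j(\bz_j,\cdot)$ is strictly convex on the segment. The other terms of $\Psi(\cdot,\bz)$ are convex. Therefore
\[
0=\Psi(\bz,\bz)<\tfrac12\Psi(\bb,\bz)+\tfrac12\Psi(\bc,\bz)\le0,
\]
where the last inequality is a weighted sum of the equilibrium conditions at $\bb$ and $\bc$. This contradiction proves uniqueness, and Theorem~\ref{thm:main} gives convergence.
\end{proof}

\end{document}
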